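# Calibrating the PSF without a reference object: one image identifies the specimen for almost every aberration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the joint recovery of a specimen and a point spread function (PSF) from a single image. The PSF comes from a circular pupil in a wide-field or ideal confocal microscope. The amplitude and phase of the pupil are unknown elements of a Hölder class of arbitrary order $\beta>1/2$, and the specimen is any compactly supported probability measure. For almost every phase, the image is shown to determine the specimen and the PSF up to translation, among all pairs in the model. The exceptional set does not depend on the specimen, and the result covers turbulent as well as reflection symmetric aberrations. We further prove a Hölder stability estimate. It implies that least squares, applied to Poisson counts, recovers the PSF and any bounded part of the spectrum of the specimen at a polynomial rate. For $\beta>6$, the pupil itself is almost surely determined up to the classical twin ambiguity. The method exploits a hidden symmetry: the wave diffracted at the rim of the pupil records the same hologram at two different places in the spectrum of the PSF.

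*Key words and phrases.* Blind deconvolution, identifiability, nonparametric estimation, point spread function, symmetry, confocal microscopy.

## 1. Introduction

Deconvolution of a microscopic image requires the PSF, which is usually measured by imaging a small bead. Bissantz, Holzmann and Pawlak (2010) pointed out two difficulties with this practice. A parametric model for the PSF may be wrong, while the raw bead image is very noisy. Moreover, an anisotropic bead image may be caused by the optics or by the bead. They reduced the noise by estimating axes of symmetry, and they inferred from the direction of these axes that the optics were responsible. Behind both difficulties lies a more basic question: can a single image separate an unknown object from an unknown, nonparametric PSF?

For unrestricted PSFs the answer is no, even for two point sources; see Lian, Zhu and Cao (2026). Positive results impose further structure. The zero-sheet method of Lane and Bates (1987) needs two compactly supported factors with irreducible transforms, but an optical PSF is band-limited and never has compact support. Li, Lee and Bresler (2017) use subspace or sparsity constraints. Butucea and Matias (2005) treat a kernel known up to scale. Gassiat, Le Corff and Lehéricy (2022) allow an unknown kernel of product form, which the PSF of a circular pupil does not have. In optics one takes several images [Paxman, Schulz and Fienup (1992); Schulz (1993)] or fits finitely many aberration coefficients [Markham and Conchello (1999)]. Nguyen et al. (2026) give experimental evidence that a trained network can estimate the PSF from one image. We know of no identifiability theorem for one image, an arbitrary bounded specimen and a nonparametric pupil.

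This paper proves such a theorem for almost every aberration, with a stability estimate and a rate of convergence. The aberration need not be small, and the specimen need not be smooth, sparse or generic. The competing explanations of the image range over the whole model, without any exceptional set.

The argument starts from the far halo of the PSF. There, light scattered by the interior of the pupil interferes with the wave diffracted at its rim. For small aberrations this interference is known as speckle pinning [Bloemhof et al. (2001); Perrin et al. (2003)], and sharp edges have been used as holographic references by Guizar-Sicairos and Fienup (2007). Our observation is that two opposite points of the rim record the *same* hologram at two different spatial frequencies. The specimen multiplies the two copies by different values of its Fourier transform, and comparing them reveals the specimen.

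Section 2 sets up the model. Section 3 describes the holograms and states the results on identifiability, stability and estimation. Section 4 draws consequences for calibration, and Section 5 concludes. The proofs are collected in the Appendix.

## 2. The pupil model and image formation

### 2.1. Pupils and point spread functions

Let $D$ be the closed unit disc, and write $\hat b(\xi)=\int b(x)e^{-ix\cdot\xi}\,dx$. Functions on $D$ are extended by zero. Fix $\beta>1/2$ and put $\beta'=\min(\beta,1)$. The space $C^\beta$ consists of the functions on $D$ whose derivatives of order $\lceil\beta\rceil-1$ are Hölder continuous with exponent $\beta-\lceil\beta\rceil+1$.

A *pupil* is a function $f=Ae^{i\phi}$ with real $A,\phi\in C^\beta$ such that
$$A>0\ \text{ on } D,\qquad A(\omega)=A(-\omega)\ \text{ for } |\omega|=1 .$$
This includes clear and radially apodized apertures, with arbitrary $C^\beta$ partial absorption in the interior. Let $\mathcal P$ be the set of pupils. Its subset $\mathcal P(L)$, defined by $\|A\|_{C^\beta},\|\phi\|_{C^\beta}\le L$ and $A\ge1/L$, is compact in the uniform norm. We denote the even and odd parts of $\phi$ by $\phi_e$ and $\phi_o$. The *twin* $\tilde f(x)=\overline{f(-x)}$ is the pupil with amplitude $A(-x)$ and phase $-\phi_e+\phi_o$.

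For a fixed integer $q\ge1$, the PSF is the probability density
$$k_f=|\hat f|^{2q}\Big/\int|\hat f|^{2q}.$$
The case $q=1$ describes a wide-field microscope or a telescope. The case $q=2$ describes a confocal microscope with a point pinhole and the same pupil in both arms [Wilson and Sheppard (1984)]. The characteristic function of $k_f$ is $K_f/K_f(0)$, where
$$K_f=(f*\tilde f)^{*q}$$
is supported in $2qD$. By compactness, $K_f(0)$ is bounded above and away from zero on $\mathcal P(L)$.

### 2.2. Specimens and observations

A *specimen* is a compactly supported probability measure on $\mathbb R^2$. Let $\mathcal M(R)$, $R\ge1$, be the set of specimens supported in $RD$. Throughout, $\gamma$ and $\eta$ are specimens with characteristic functions
$$\Gamma(s)=\int e^{is\cdot y}\gamma(dy),\qquad H(s)=\int e^{is\cdot y}\eta(dy).$$
These extend to entire functions on $\mathbb C^2$, locally bounded uniformly over $\mathcal M(R)$.

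The *image* is $k_f*\gamma$, with characteristic function $T_{f,\gamma}=K_f\Gamma/K_f(0)$. It is recorded on square pixels $\Pi_j$ of edge width $\Delta\le\pi/(2q)$, which is the Nyquist condition. We observe independent counts
$$Z_j\sim\operatorname{Poisson}\big(n\,p_j(f,\gamma)\big),\qquad p_j(f,\gamma)=\int_{\Pi_j}k_f*\gamma,\qquad j\in\mathbb Z^2, \tag{1}$$
where $n$ is the expected number of photons.

Multiplying $f$ by the tilt $e^{ia\cdot x}$ translates $k_f$ by $a$. Hence the specimen and the PSF can be identified only up to opposite translations.

## 3. Separating the specimen from the PSF

### 3.1. Two copies of one hologram

For $\xi\ne0$ we always write $\omega=\xi/|\xi|$. The amplitude and the oscillation of the edge wave are given by
$$E_f(\xi)=\sqrt{2\pi}\,A(\omega)|\xi|^{-3/2},\qquad \vartheta_f(\xi)=|\xi|-3\pi/4-\phi_o(\omega).$$
For a test function $u$ on $D$, define the *hologram*
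$$W_f[u](\xi)=e^{-i\phi_e(\omega)}\,\widehat{uf}(\xi)+e^{i\phi_e(\omega)}\,\widehat{u\tilde f}(\xi).$$
Let $\mathbb A_\lambda=\{\lambda\le|\xi|\le2\lambda\}$ and $b_q=q\binom{2q-1}{q}$.

**Proposition 1.** *Let $O$ be an open disc with closure in the interior of $D$, and let $L,c_0>0$. There are an integer $N=N(\beta,q)$ and a constant $C$ with the following property. For every $f\in\mathcal P(L)$ and $\lambda\ge2$, and for all $\xi\in\mathbb A_\lambda$ outside a set of area at most $c_0\lambda^2$,*
$$\Big|\int u(s\mp\omega)K_f(s)e^{-is\cdot\xi}\,ds-b_qE_f^{2q-1}e^{\mp i\vartheta_f}\,W_f[u](\xi)\Big|\le C\|u\|_{C^N}\lambda^{1-3q-\beta-\beta'}\log\lambda \tag{2}$$
*holds for both signs and all $u\in C_c^\infty(O)$ simultaneously.*

Thus the fine structure of $K_f$ at frequency $\xi$ is the same near $x+\omega$ and near $x-\omega$, up to a phase factor that does not depend on $x$. If $K_f\Gamma/H$ is to have this symmetry as well, then $\Gamma/H$ must reproduce itself, up to a factor, under translation by $2\omega$. Only exponentials do so for a continuum of directions. To make this reasoning valid, the hologram must exceed the error in (2). This is where "almost every" enters.

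### 3.2. Identifiability and stability

For a finite group $\mathcal G$ of orthogonal maps, put $h^{\mathcal G}=\sum_{\tau\in\mathcal G}h\circ\tau$. Let $\|\cdot\|_{(r)}$ be the $L_2$ Sobolev norm of order $r$.

**Assumption 1.** The amplitude $A$ is fixed, and $\phi$ is a Gaussian random element of $C(D)$, with arbitrary mean and with paths in $C^\beta$. There are a number $\alpha\in(\beta,\beta+\beta'-1/2)$, a finite group $\mathcal G$ and a disc $O$ as in Proposition 1 with the following property. For each real $h\in C_c^\infty(O)$, the function $h^{\mathcal G}$ belongs to the Cameron–Martin space of $\phi$, with norm at most $C\|h\|_{(1+\alpha)}$.

The main example is
$$\phi=\phi_0+\sigma X^{\mathcal G},\qquad \phi_0\in C^\beta,\ \sigma>0, \tag{3}$$
where $X$ is the stationary Gaussian field with spectral density $(1+|\xi|^2)^{-1-\alpha}$. Its paths lie in $C^\beta$, and its Cameron–Martin norm is a multiple of $\|\cdot\|_{(1+\alpha)}$. Three instances of (3) are of interest.

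- For trivial $\mathcal G$, it is an arbitrarily small random perturbation of an arbitrary aberration. This is the meaning of "almost every" in the theory of prevalence [Hunt, Sauer and Yorke (1992)].
- For $\alpha=5/6$ and $2/3<\beta<5/6$, it includes the von Kármán model of turbulence.
- If $\mathcal G$ is generated by two perpendicular reflections which fix $A$ and $\phi_0$, the PSF has the bilateral symmetries considered by Bissantz, Holzmann and Pawlak (2010).

The randomness serves only to describe the true pupil. No estimator below uses the law of $\phi$.

**Theorem 1.** *Under Assumption 1, the following holds with probability one. Let $\gamma$ and $\eta$ be any specimens and let $g\in\mathcal P$ be any pupil. If $k_f*\gamma=k_g*\eta$ on a nonempty open set, then there is $a\in\mathbb R^2$ such that*
$$\gamma=\eta*\delta_a\qquad\text{and}\qquad k_g=k_f*\delta_a .$$

For the quantitative version, set
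$$\kappa=\beta+\beta'-\alpha-\tfrac12\in(0,\tfrac12),\qquad \theta^*=\frac{\kappa}{3q-2+\beta+\beta'} .$$

**Theorem 2.** *Under Assumption 1, the following holds with probability one. For all $0<\theta<\theta^*$ and all $L,R,r$ there is a constant $C$ such that, for all $g\in\mathcal P(L)$ and $\gamma,\eta\in\mathcal M(R)$,*
$$\sup_{|s|\le r}|\Gamma(s)-e^{ia\cdot s}H(s)|\le C\varepsilon^{\theta},\qquad \varepsilon=\|k_f*\gamma-k_g*\eta\|_2, \tag{4}$$
*where $a$ is the centroid of $\gamma$ minus that of $\eta$. Moreover,*
$$\|k_g-k_f*\delta_a\|_2\le C_\gamma\,\varepsilon^{\theta_\gamma} \tag{5}$$
*with $C_\gamma$ and $\theta_\gamma>0$ independent of $g$ and $\eta$. If $\Gamma$ has no zero in $2qD$, one may take $\theta_\gamma=\theta$.*

The radius $r$ in (4) may exceed the optical cutoff $2q$.

**Remark 1.** Positivity and band-limitation of the PSF would not suffice for Theorem 1, since $k_f*\gamma$ has both properties and could be read as the image of a point. Some restriction on the tails of the specimen is also necessary, since $k_f*k_g=k_g*k_f$.

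### 3.3. Estimation

Let $(g_n,\eta_n)$ be a measurable minimizer of the contrast
$$\sum_{j\in\mathbb Z^2}\big(Z_j/n-p_j(g,\eta)\big)^2$$
over $\mathcal P(L)\times\mathcal M(R)$. It exists because the contrast is continuous and the parameter set is compact for uniform and weak convergence. Let $H_n$ be the characteristic function of $\eta_n$, and let $a_n$ be the centroid of $\gamma$ minus that of $\eta_n$.

**Theorem 3.** *Fix a pupil $f\in\mathcal P(L)$ for which the conclusion of Theorem 2 holds. In model (1), for all $0<\theta<\theta^*$ and $r>0$,*
$$\sup_{\gamma\in\mathcal M(R)}\mathbb E\sup_{|s|\le r}|\Gamma(s)-e^{ia_n\cdot s}H_n(s)|=O(n^{-\theta/2}).$$
*For each $\gamma\in\mathcal M(R)$, we also have $\mathbb E\|k_{g_n}-k_f*\delta_{a_n}\|_2=O(n^{-\theta_\gamma/2})$.*

For turbulence and $q=1$, taking $\beta$ close to $5/6$ gives the rate $n^{-c}$ for every $c<1/16$.

## 4. Calibrating the PSF in confocal microscopy

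Theorems 1–3 with $q=2$ show that the shape of a calibration bead need not be known. If the bead lies in a disc of radius $R_0<\pi/8$ about the origin, then $\operatorname{Re}\Gamma\ge\cos(4R_0)>0$ on the passband. The PSF is then estimated at the full rate $n^{-\theta/2}$.

The next result justifies reading the symmetries of the PSF from an image. It says that asymmetries of the bead and of the optics cannot cancel.

**Corollary 1.** *Let $f$ satisfy the conclusion of Theorem 1, and let $\gamma$ have its centroid at the origin. An isometry $\xi\mapsto\tau\xi+b$ leaves the image $k_f*\gamma$ invariant if and only if it leaves $k_f$ invariant and $\tau$ leaves $\gamma$ invariant.*

*Proof.* The transformed image is $k_g*\eta$, where $g(x)=f(\tau^{-1}x)e^{ib\cdot x}$ and $\eta$ is the image of $\gamma$ under $\tau$. Here $k_g$ is the transformed PSF. Apply Theorem 1, noting that $a=0$ because both specimens are centered. The converse is immediate. ∎

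To diagnose a fault of the instrument, one wants the pupil itself. The twin cannot be excluded, because $k_{\tilde f}=k_f$; see Chimitt et al. (2025). For smoother pupils, nothing else of substance is lost.

**Theorem 4.** *Let Assumption 1 hold with $\beta>6$. Suppose that the Cameron–Martin space contains all real functions in $C^\infty(D)$, as in (3) with trivial $\mathcal G$. Then, with probability one, whenever $k_f*\gamma=k_g*\eta$ for specimens $\gamma,\eta$ and a pupil $g$, there are $c\in\mathbb C$ and $a\in\mathbb R^2$ with*
$$g=c\,e^{ia\cdot x}f\qquad\text{or}\qquad g=c\,e^{ia\cdot x}\tilde f .$$

The passage from $k_f$ to $f$ is a continuous counterpart of the theorem of Hayes (1982) for discrete arrays. Its proof combines a dimension count, as in the discrete case, with asymptotics of complex zeros of the kind used by Bianchi (2016) for convex bodies.

## 5. Conclusions

A circular aperture with a sharp rim carries its own calibration reference. For almost every aberration in each Hölder class of order $\beta>1/2$, one image separates the PSF from an arbitrary bounded specimen, and it does so at a polynomial rate in the number of photons.

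Several questions remain. We have not shown that the exceptional set is empty, so the theorems say nothing about any one prescribed pupil. The exponent $\theta^*$ is small, and we do not claim that it is optimal. The constants depend on the true pupil, the rate theorem assumes an unbounded pixel grid, and we have not addressed the computation of the estimator. Finite pinholes, polychromatic light and three-dimensional specimens lie outside the present model.

## Appendix: Technical details

Constants $C$ may change from line to line.

### A.1. The edge wave

We begin with a bound that holds for all weights at once. Let $b$ be bounded and supported in $D$ or in $2D$, and let $w$ be $C^3$ on that disc. Extend $w$ to a $C^3$ function with compact support in $(-\pi,\pi)^2$ and expand it in a Fourier series. This gives
$$|\widehat{wb}(\xi)|\le C\|w\|_{C^3}\,b^\sharp(\xi),\qquad b^\sharp(\xi)=\sum_{z\in\mathbb Z^2}(1+|z|)^{-3}|\hat b(\xi-z)| .$$
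Plancherel's theorem yields $\|b^\sharp\|_2\le C\|b\|_2$. By Chebyshev's inequality, for any $c_0>0$ and all $\xi$ outside a set of area $c_0\lambda^2$,
$$|\widehat{wb}(\xi)|\le C\lambda^{-1}\|w\|_{C^3}\|b\|_2\qquad\text{for all } w, \tag{6}$$
where $C$ depends only on $c_0$.

**Lemma 1.** *Let $L,d,c_0>0$ and $m=\lceil\beta\rceil+3$. There is $C$ such that, for $f\in\mathcal P(L)$, $\lambda\ge2$ and $\xi\in\mathbb A_\lambda$ outside a set of area $c_0\lambda^2$, the following hold for all $w\in C^m(D)$.*

*(i) We have*
$$\big|\widehat{wf}(\xi)-E_fe^{i\phi_e(\omega)}\big(w(\omega)e^{-i\vartheta_f}+w(-\omega)e^{i\vartheta_f}\big)\big|\le C\|w\|_{C^m}\lambda^{-1-\beta'}\log\lambda .$$

*(ii) If $w$ vanishes within distance $d$ of $\omega$ and of $-\omega$, then $|\widehat{wf}(\xi)|\le C\|w\|_{C^m}\lambda^{-1-\beta}$.*

*Proof.* Let $l=\lceil\beta\rceil$. Extend $f$ to a $C^\beta$ function on the plane and mollify it at scale $1/\lambda$, using a kernel whose moments of orders $1,\dots,l$ vanish. On $D$ this gives $f=f_\lambda+r_\lambda$ with
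$$\|r_\lambda\|_\infty\le C\lambda^{-\beta},\qquad \|f_\lambda\|_{C^1}\le C\lambda^{1-\beta'},\qquad \|f_\lambda\|_{C^l}\le C\lambda^{l-\beta}.$$
Discard the exceptional sets of (6) for $r_\lambda$ and for the derivatives of $f_\lambda$ of order at most $l$, all restricted to $D$. Normalize $\|w\|_{C^m}=1$. Then $\widehat{wr_\lambda}(\xi)=O(\lambda^{-1-\beta})$, and it remains to treat $f_\lambda$.

(ii) The vector field $V(x)=\omega-(x\cdot\omega)x$ is tangent to the unit circle, and
$$V\cdot\nabla e^{-ix\cdot\xi}=-i|\xi|\big(1-(x\cdot\omega)^2\big)e^{-ix\cdot\xi}.$$
On the support of $w$ we have $1-(x\cdot\omega)^2\ge d^4/4$. We can therefore integrate by parts $l$ times along $V$, with no boundary terms. The result is $|\xi|^{-l}$ times a finite sum of transforms of derivatives of $f_\lambda$ of order at most $l$, with weights bounded in $C^3$. By (6) it is $O(\lambda^{-l-1}\lambda^{l-\beta})$.

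(i) Put $b=wf_\lambda$ and $\Lambda=|\xi|$. The divergence theorem gives
$$\hat b(\xi)=\frac i\Lambda\int_{\partial D}b\,(x\cdot\omega)e^{-ix\cdot\xi}\,d\ell-\frac i\Lambda\int_D(\omega\cdot\nabla b)\,e^{-ix\cdot\xi}\,dx .$$
The second term is $O(\lambda^{-1-\beta'})$ by (6). For the first we use that, for $2\pi$-periodic $B\in C^1$,
$$\int_0^{2\pi}B(t)e^{-i\Lambda\cos t}dt=\sqrt{\frac{2\pi}{\Lambda}}\Big(B(0)e^{-i(\Lambda-\pi/4)}+B(\pi)e^{i(\Lambda-\pi/4)}\Big)+O\Big(\|B\|_{C^1}\frac{\log\Lambda}{\Lambda}\Big).$$
For $B=1$ and $B=\cos t$, this is the usual asymptotic formula for Bessel functions. After subtracting a combination of these two, we may assume $|B(t)|\le C\|B\|_{C^1}|\sin t|$. The set $\{|\sin t|\le\Lambda^{-1/2}\}$ then contributes $O(\|B\|_{C^1}/\Lambda)$, and one integration by parts bounds the rest. Consequently,
$$\hat b(\xi)=\sqrt{2\pi}\,\Lambda^{-3/2}\big(b(\omega)e^{-i(\Lambda-3\pi/4)}+b(-\omega)e^{i(\Lambda-3\pi/4)}\big)+O(\lambda^{-1-\beta'}\log\lambda).$$
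Finally, replace $f_\lambda(\pm\omega)$ by $f(\pm\omega)=A(\omega)e^{i\phi_e(\omega)\pm i\phi_o(\omega)}$, at a cost of $O(\lambda^{-3/2-\beta})$. ∎

### A.2. Proof of Proposition 1

Choose $d>0$ with $4qd<\operatorname{dist}(O,\partial D)$. Discard the exceptional sets of Lemma 1 for $f$ and $\tilde f$. These two pupils have the same $E=E_f$ and $\vartheta=\vartheta_f$, and opposite even phases.

Let $\zeta$ be a smooth cutoff that equals $1$ within distance $d$ of $\pm\omega$ and vanishes beyond distance $2d$, with derivatives bounded uniformly in $\omega$. Put $\chi(s)=u(s\mp\omega)$. The integral in (2) equals
$$\int\chi(x_1+\dots+x_{2q})\prod_{j=1}^{2q}f_j(x_j)e^{-ix_j\cdot\xi}\,dx_1\cdots dx_{2q},$$
where $q$ of the $f_j$ equal $f$ and the others equal $\tilde f$. Split each $f_j$ into an edge part $\zeta f_j$ and an interior part $(1-\zeta)f_j$, and multiply out.

In the term with edge parts only, $\sum x_j$ lies within distance $4qd$ of $2\mathbb Z\omega$. There $\chi=0$, so this term vanishes.

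In the remaining terms write $\chi(s)=\int\check\chi(z)e^{iz\cdot s}dz$. With $N=2qm+3$,
$$\int|\check\chi(z)|(1+|z|)^{2qm}\,dz\le C\|u\|_{C^N}.$$
For fixed $z$, each term is a product of $2q$ transforms to which Lemma 1 applies. Each factor costs at most $C(1+|z|)^m$, which we suppress. An interior factor is $O(\lambda^{-1-\beta})$. An edge factor equals
$$Ee^{\pm i\phi_e(\omega)}\big(e^{i(z\cdot\omega-\vartheta)}+e^{-i(z\cdot\omega-\vartheta)}\big)+O(\lambda^{-1-\beta'}\log\lambda),$$
with the plus sign for $f$ and the minus sign for $\tilde f$. As $\beta'>1/2$, every factor is $O(\lambda^{-3/2})$.

Terms with two or more interior factors are thus $O(\lambda^{1-3q-2\beta})$. In a term with exactly one interior factor, replacing the edge factors by their leading parts costs $O(\lambda^{1-3q-\beta-\beta'}\log\lambda)$.

Suppose that the single interior factor comes from $f$. Expanding the product of the leading parts and integrating over $z$, we obtain
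$$E^{2q-1}e^{-i\phi_e(\omega)}\sum_{\substack{j\text{ odd}\\|j|\le2q-1}}\binom{2q-1}{(2q-1+j)/2}e^{-ij\vartheta}\int_D\chi(x+j\omega)\big(1-\zeta(x)\big)f(x)e^{-ix\cdot\xi}\,dx .$$
For $x\in D$, the function $\chi(x+j\omega)$ vanishes unless $j=\pm1$, the sign being that in (2). In that case it equals $u(x)$, and $\zeta=0$ on the support of $u$. The expression is therefore
$$\binom{2q-1}{q}E^{2q-1}e^{\mp i\vartheta}e^{-i\phi_e(\omega)}\,\widehat{uf}(\xi).$$
There are $q$ such terms, and $q$ analogous terms for $\tilde f$. Their sum is the main term in (2). ∎

### A.3. The hologram is almost surely large

Fix a nonzero real function $u_0\in C_c^\infty(\operatorname{int}D)$, and put $u_{y,\rho}(x)=u_0((x-y)/\rho)$. For an arc $\Omega$ of the unit circle, let $\Sigma_\lambda=\{\xi\in\mathbb A_\lambda:\omega\in\Omega\}$.

**Lemma 2.** *Under Assumption 1, with probability one there are a disc $O'\subset O$ and an arc $\Omega$ with the following property. Let $\nu\in\{1/2,1/3,\dots\}$, let $\lambda$ be a sufficiently large power of two, and put $\rho=\lambda^{-\nu}$. Then on at least half of $\Sigma_\lambda$, by area,*
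$$|W_f[u_{y,\rho}](\xi)|\ge\rho^4\lambda^{-1-\alpha}\qquad\text{for all } y\in\rho\mathbb Z^2\text{ with } y+\rho D\subset O'. \tag{7}$$

*Proof.* Shrink $O$ so that the discs $\tau O$, $\tau\in\mathcal G\cup(-\mathcal G)$, are pairwise disjoint. Put $\iota=1$ if $-\mathrm{Id}\in\mathcal G$ and $\iota=0$ otherwise. For $h\in C_c^\infty(O)$ and $x\in O$, we have $h^{\mathcal G}(x)=h(x)$ and $h^{\mathcal G}(-x)=\iota h(x)$. Moreover, $h^{\mathcal G}$ vanishes on $\partial D$. Hence, for $u\in C_c^\infty(O)$, the derivative of $W_f[u](\xi)$ with respect to $\phi$ in the direction $h^{\mathcal G}$ is
$$\int u\,h\,B_\phi(x,\omega)e^{-ix\cdot\xi}\,dx,\qquad B_\phi(x,\omega)=i\big(e^{-i\phi_e(\omega)}f(x)-\iota e^{i\phi_e(\omega)}\tilde f(x)\big). \tag{8}$$

Fix $x_0\in O$ and a unit vector $\omega_0$. The equality $B_\phi(x_0,\omega_0)=0$ requires $\iota=1$ and $\phi_e(x_0)-\phi_e(\omega_0)\in\pi\mathbb Z$. This has probability zero, since the Gaussian variable in question is nondegenerate: it varies in the direction $h^{\mathcal G}$ when $h(x_0)\ne0$.

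By continuity and separability, the set $\{\phi\in C(D):B_\phi(x_0,\omega_0)\ne0\}$ is covered by countably many balls $\mathcal N$ of $C(D)$ of the following kind. For each there are a disc $O'\subset O$, an arc $\Omega$ and a number $B_0\neq0$ such that
$$|B_\phi(x,\omega)-B_0|\le|B_0|/8\qquad\text{on }\mathcal N\times O'\times\Omega .$$
It suffices to work on one event $\{\phi\in\mathcal N\}$.

Fix $\xi\in\Sigma_\lambda$ and $y$ as in (7). Put $u=u_{y,\rho}$ and $h(x)=u(x)\cos(x\cdot\xi)$. Since $\rho\lambda\ge1$, the Cameron–Martin norm of $h^{\mathcal G}$ is at most $C\rho\lambda^{1+\alpha}$. By the standard decomposition of a Gaussian measure [Bogachev (1998), Chapter 2], we can write
$$\phi=\phi'+t\,h^{\mathcal G},$$
where $t$ is a normal variable independent of $\phi'$ whose density is at most $C\rho\lambda^{1+\alpha}$.

Given $\phi'$, the values of $t$ with $\phi\in\mathcal N$ form an interval. For large $\lambda$ we have $|\widehat{u^2}(2\xi)|\le\frac14\int u^2$, because $\rho\lambda\to\infty$. On this interval, (8) then gives
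$$\operatorname{Re}\frac{\partial_tW_f[u](\xi)}{B_0}\ge\Big(\frac12-\frac18-\frac18\Big)\int u^2=\frac{\rho^2}{4}\int u_0^2 .$$
So the values of $t$ in the interval for which $|W_f[u](\xi)|<\rho^4\lambda^{-1-\alpha}$ have measure at most $C\rho^2\lambda^{-1-\alpha}$. Their probability is at most $C\rho^3$.

There are $O(\rho^{-2})$ points $y$. Hence, for each $\xi$, the probability that $\phi\in\mathcal N$ and (7) fails is at most $C\rho$. By Fubini's theorem and Markov's inequality, the probability that $\phi\in\mathcal N$ and (7) fails on more than half of $\Sigma_\lambda$ is also at most $C\rho$. This is summable over powers of two, and the Borel–Cantelli lemma completes the proof. ∎

### A.4. Propagation of smallness

The following lemma uses the device of polynomial extrapolation, as in Meister (2007) and Gassiat, Le Corff and Lehéricy (2022).

**Lemma 3.** *Let $\mathcal F$ be a locally bounded family of entire functions on $\mathbb C^d$, and let $r,c>0$ and $0<\nu<1$. There is $C$ such that, for all $F\in\mathcal F$ and all measurable $U\subset[-r,r]^d$ of measure at least $c$,*
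$$\sup_{|z_1|,\dots,|z_d|\le r}|F(z)|\le C\big(\sup_U|F|\big)^{1-\nu}.$$

*Proof.* Brudnyi and Ganzburg (1973) show that a real polynomial $P$ of degree at most $j$ satisfies
$$\sup_{[-r,r]^d}|P|\le\big(4d(2r)^d/|U|\big)^j\sup_U|P| .$$
Combine this with Bernstein's bound for the growth of polynomials off an interval, applied in each variable. We obtain $c_1>1$ such that every complex polynomial of degree at most $j$ is bounded on the polydisc by $c_1^j\sup_U|P|$.

Let $\delta=\sup_U|F|$. We may assume $0<\delta<1$. For any $c_2>1$, Cauchy's estimates show that the Taylor polynomial of $F$ of degree $j$ approximates $F$ on the polydisc to within $Cc_2^{-j}$, uniformly over $\mathcal F$. Take $j=\lceil\log(1/\delta)/\log c_2\rceil$. Then on the polydisc
$$|F|\le Cc_1^j\delta\le C\delta^{1-\log c_1/\log c_2}.$$
Now choose $c_2$ large. ∎

By Cauchy's estimates, the same bound holds for any fixed derivative of $F$ on bounded sets.

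### A.5. Proofs of Theorems 1–3

*Proof of Theorem 2.* Fix $f$ with the property of Lemma 2, and enlarge $L$ so that $f\in\mathcal P(L)$. Fix a small $\nu$ as in Lemma 2. Let $\lambda$ be a power of two with
$$\varepsilon\le\lambda^{-(3q-2+\beta+\beta')}, \tag{9}$$
and put $\rho=\lambda^{-\nu}$. We assume that $\lambda$ exceeds a threshold. Neither this threshold nor the constants below depend on $g$, $\gamma$ or $\eta$.

*Step 1: Comparing the two holograms.* We discard three exceptional sets: those of Proposition 1 for $f$ and for $g$, and that of (6) for $b=(T_{f,\gamma}-T_{g,\eta})1_{2D}$. Note that $\|b\|_2\le2\pi\varepsilon$. Choose $c_0$ so small that these sets together cover at most a quarter of $\Sigma_\lambda$. Then at least a quarter of $\Sigma_\lambda$ avoids them and satisfies (7). Fix such a point $\xi$.

For $v\in C_c^\infty(O')$, define the linear functional
$$\ell(T)=\int\Big(e^{i\vartheta_g}v(s-\omega)H(s-2\omega)-e^{-i\vartheta_g}v(s+\omega)H(s+2\omega)\Big)T(s)\,e^{-is\cdot\xi}\,ds .$$
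For $T=T_{g,\eta}$, both summands have the form treated in (2), with the same test function $u(x)=v(x)H(x+\omega)H(x-\omega)$. Their main terms cancel.

For $T=T_{f,\gamma}$, the main terms combine to $b_qE_f^{2q-1}W_f[vF_\omega](\xi)/K_f(0)$, where
$$F_\omega(x)=c(\omega)\,\Gamma(x+\omega)H(x-\omega)-\overline{c(\omega)}\,\Gamma(x-\omega)H(x+\omega).$$
Here $c(\omega)=e^{i(\vartheta_g-\vartheta_f)}$ has modulus one and is a continuous function of $\omega$ alone.

By (6), the two values of $\ell$ differ by at most $C\|v\|_{C^3}\varepsilon/\lambda$. By (9), this does not exceed a constant times the error term in (2). Since $E_f\ge\lambda^{-3/2}/C$, we conclude that
$$|W_f[vF_\omega](\xi)|\le C\|v\|_{C^N}\lambda^{-1-\alpha-\kappa}\log\lambda\qquad\text{for all }v\in C_c^\infty(O'). \tag{10}$$

*Step 2: Dividing by $F_\omega$.* Let $O''$ be the closed disc concentric with $O'$ of half its radius, and let $\delta=\max_{O''}|F_\omega|$. We claim that
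$$\delta\le C\delta_\lambda,\qquad \delta_\lambda=\lambda^{-\kappa+(N+5)\nu}. \tag{11}$$
As $\kappa<1$, we may assume $\delta\ge1/\lambda$. The functions $F_\omega$ form a locally bounded entire family, so Lemma 3 gives
$$\|F_\omega\|_{C^N(D)}\le C\delta^{1-\nu/2}\le C\delta\rho^{-1/2}.$$
Hence $|F_\omega|\ge\delta/2$ within distance $2\rho$ of a maximizer. This neighborhood contains a disc $y+\rho D\subset O'$ with $y\in\rho\mathbb Z^2$.

Take $v=u_{y,\rho}/F_\omega$, for which $\|v\|_{C^N}\le C\delta^{-1}\rho^{-N}$. Then (7) and (10) give
$$\rho^4\le C\delta^{-1}\rho^{-N}\lambda^{-\kappa}\log\lambda,$$
which proves (11). Since $\xi$ ranges over at least a quarter of the sector, (11) holds for all $\omega$ in a closed set $\Omega^*$ of length at least $|\Omega|/4$.

*Step 3: Solving the functional equation.* Take $\nu$ so small that $\delta_\lambda\le1$. Call a quantity *small* if, for every $\nu'>0$, it is at most $C\delta_\lambda^{1-\nu'}$. By Lemma 3, an entire function from a locally bounded family that is small on a bounded real set of measure bounded below is small on every bounded set, and so are its derivatives. In particular, this applies to $F_\omega$ for $\omega\in\Omega^*$.

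Define the entire functions
$$Q=\Gamma H,\qquad S=H\nabla\Gamma-\Gamma\nabla H,\qquad J(s,s')=S(s)Q(s')-S(s')Q(s).$$
With $Y(s)=\Gamma(s)H(s+2\omega)$, direct differentiation gives
$$Y(s)\nabla F_\omega(s+\omega)-F_\omega(s+\omega)\nabla Y(s)=c(\omega)\,J(s+2\omega,s).$$
So $J(s+2\omega,s)$ is small for $s\in D$ and $\omega\in\Omega^*$. It is entire in $s$ and in the polar angle of $\omega$. Hence it is small for $s$ in any bounded set and *all* unit vectors $\omega$.

Next we use the identity
$$Q(y)J(s,s')=Q(s)J(y,s')-Q(s')J(y,s)$$
with $s=y-2\omega$ and $s'=y-2\omega'$, for which the right side is small. For real $|y|\le1/(2R)$ we have $|\Gamma(y)|,|H(y)|\ge1/2$. Thus $J(y-2\omega,y-2\omega')$ is small for all such $y$ and all $\omega,\omega'$. These pairs of points fill a fixed open subset of $\mathbb R^4$, because the parametrization has nonzero Jacobian whenever $\omega'\ne\pm\omega$. Therefore $J$ is small on bounded sets.

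Since $Q(0)=1$ and $S(0)=ia$, it follows that $S-iaQ=J(\cdot,0)$ is small. On $|s|\le1/(2R)$,
$$\nabla\big(e^{-ia\cdot s}\,\Gamma/H\big)=e^{-ia\cdot s}(S-iaQ)/H^2 .$$
Integrating from $0$ shows that $\Gamma-e^{ia\cdot s}H$ is small on this disc, and hence on $|s|\le r$.

*Step 4: Choosing $\lambda$.* If $\varepsilon>0$, take the largest power of two that satisfies (9). If $\varepsilon=0$, let $\lambda\to\infty$. As $\nu$ and $\nu'$ are arbitrarily small, we obtain (4) for every $\theta<\theta^*$. If no $\lambda$ above the threshold satisfies (9), then $\varepsilon$ is bounded below, and (4) is trivial because its left side is at most $2$.

*Step 5: The PSF.* The function
$$G=K_g/K_g(0)-e^{ia\cdot s}K_f/K_f(0)$$
is the characteristic function of $k_g-k_f*\delta_a$. It is supported in $2qD$ and bounded by $2$. We have
$$\Gamma G=e^{ia\cdot s}(T_{g,\eta}-T_{f,\gamma})+(\Gamma-e^{ia\cdot s}H)\,K_g/K_g(0).$$
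Since $\varepsilon$ is bounded, (4) yields $\|\Gamma G\|_2\le C\varepsilon^\theta$. This proves (5) with $\theta_\gamma=\theta$ if $\Gamma$ has no zero in $2qD$.

In general, $\Gamma$ is analytic and not identically zero. By the Weierstrass preparation theorem, there is $b>0$ such that $\{|\Gamma|<t\}\cap2qD$ has area at most $C_\gamma t^b$. Then
$$\|G\|_2^2\le Ct^{-2}\varepsilon^{2\theta}+4C_\gamma t^b .$$
Optimizing over $t$ gives (5) with $\theta_\gamma=\theta b/(2+b)$. ∎

*Proof of Theorem 1.* Images are band-limited and hence real analytic, so equality on an open set gives $\varepsilon=0$. Apply Theorem 2 with $L$ and $R$ large enough and $r$ arbitrary. ∎

*Proof of Theorem 3.* Write $p=(p_j(f,\gamma))_j$ and $p'=(p_j(g_n,\eta_n))_j$. The Poisson variances give $\mathbb E\|Z/n-p\|_{\ell_2}^2=1/n$. By minimality, $\mathbb E\|p'-p\|^2_{\ell_2}\le4/n$.

The sequence $p'-p$ consists of samples, at spacing $\Delta$, of the difference of the two images convolved with the indicator of a pixel. This difference has its spectrum in $[-\pi/\Delta,\pi/\Delta]^2$. On that square, the transform of the indicator has modulus at least $(2\Delta/\pi)^2$. Parseval's formula therefore gives
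$$\|p'-p\|_{\ell_2}\ge(2/\pi)^2\Delta\,\|k_{g_n}*\eta_n-k_f*\gamma\|_2 .$$
Now apply Theorem 2 and Jensen's inequality. ∎

### A.6. Proof of Theorem 4

By Theorem 1 we may remove a tilt and a constant factor from $g$, and assume that $|\hat g|=|\hat f|$ on $\mathbb R^2$.

*Step 1: Zeros along a line.* Fix a unit vector $\omega$. For complex $z$,
$$\hat f(z\omega)=\int_{-1}^1\sqrt{1-t^2}\,G(t)e^{-izt}\,dt,\qquad G(t)=\int_{-1}^1f\big(t\omega+v\sqrt{1-t^2}\,\omega^\perp\big)\,dv .$$
The function $G$ is $C^3$. Indeed, the inner integral is an even $C^6$ function of $y=\sqrt{1-t^2}$, and each differentiation with respect to $y^2$ costs two derivatives.

Subtract from $G$ the cubic polynomial that matches $G$ and $G'$ at $\pm1$. After three integrations by parts, the remainder contributes $O(|z|^{-3}e^{|\operatorname{Im}z|})$. The cubic contributes Bessel functions. For $\operatorname{Re}z\ge0$ and $|z|\to\infty$, we obtain
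$$\frac{z^{3/2}\hat f(z\omega)}{\sqrt{2\pi}}=f(\omega)e^{-i(z-\frac{3\pi}4)}\Big(1+\frac{ib(\omega)}z\Big)+f(-\omega)e^{i(z-\frac{3\pi}4)}\Big(1-\frac{ib(-\omega)}z\Big)+O\Big(\frac{e^{|\operatorname{Im}z|}}{|z|^{3/2}}\Big), \tag{12}$$
where
$$b(\omega)=-\frac38-\frac{3\,\partial_\omega f(\omega)}{2f(\omega)}+\frac{\partial^2_{\omega^\perp}f(\omega)}{2f(\omega)} .$$
The left half-plane is covered by replacing $(z,\omega)$ with $(-z,-\omega)$.

Because $|f(\omega)|=|f(-\omega)|$, the leading part of (12) has simple real zeros spaced by $\pi$. By Rouché's theorem, the large zeros $z_j$ of $\hat f(z\omega)$ are simple, with one in each of a sequence of disjoint discs of fixed radius about these points. Outside the discs, for large $|z|$,
$$|\hat f(z\omega)|\asymp|z|^{-3/2}e^{|\operatorname{Im}z|}.$$
Taking moduli in (12) at a zero shows that, in both half-planes,
$$\operatorname{Re}z_j\,\operatorname{Im}z_j\to c_f(\omega)=\tfrac12\operatorname{Im}\big(b(\omega)+b(-\omega)\big).$$
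The same statements hold for $g$.

The number $c_f(\omega)$ is linear in $\phi$ and equals $-2$ for $\phi=|x|^2$, which is a Cameron–Martin direction. By continuity in $\omega$, almost surely $c_f\ne0$ on some arc.

*Step 2: The quotient is rational.* Let $\omega$ lie in this arc. We have
$$\hat g(z\omega)\,\overline{\hat g(\bar z\omega)}=\hat f(z\omega)\,\overline{\hat f(\bar z\omega)},$$
so for each $j$ either $z_j$ or $\bar z_j$ is a zero of $\hat g(z\omega)$. The first alternative can occur infinitely often only if $c_g(\omega)=c_f(\omega)$, and the second only if $c_g(\omega)=-c_f(\omega)$. Hence one of them holds for all large $z_j$.

After replacing $g$ by $\tilde g$ if necessary, the first alternative holds for a set of directions of positive measure. For these, $\hat g(z\omega)/\hat f(z\omega)$ has finitely many poles. It is bounded at infinity by (12) and the maximum principle, so it is rational in $z$. For some $n_0$ and uncountably many $\omega$, there is thus a nontrivial relation
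$$P_1(z)\,\hat g(z\omega)=P_2(z)\,\hat f(z\omega)$$
with polynomials $P_1,P_2$ of degree at most $n_0$.

Comparing powers of $z$ turns this relation into a homogeneous linear system for the $2n_0+2$ coefficients. Its minors of order $2n_0+2$ are homogeneous polynomials in $\omega$. They vanish for uncountably many directions, and so they vanish identically. The system therefore has a nontrivial solution whose coefficients are polynomials in $\omega\in\mathbb C^2$. It follows that $\hat g/\hat f$ is a rational function on $\mathbb C^2$.

If this function is a polynomial, it is constant, since it has modulus one on $\mathbb R^2$. The theorem then follows. Otherwise $\hat f$ vanishes on the zero set of a nonconstant polynomial $P$. It remains to exclude this.

*Step 3: Almost surely $\hat f$ vanishes on no algebraic curve.* By symmetry of the coordinates, we may assume that $P$ depends on $\xi_2$. Then $P(j,\cdot)$ is nonconstant for all but finitely many integers $j$. Fix a degree $n_1$, an integer $M>(n_1+1)(n_1+2)$ and distinct integers $j_1,\dots,j_M$. There are countably many such choices.

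Consider the vectors $\zeta\in\mathbb C^M$ for which some $P$ of degree at most $n_1$ satisfies $P(j_k,\zeta_k)=0$ and $P(j_k,\cdot)\not\equiv0$ for all $k$. They form a semialgebraic set of real dimension at most $(n_1+1)(n_1+2)$. This set is a finite union of smooth manifolds $\mathcal Z$ of dimension less than $M$.

Put $\Phi(\phi,\zeta)=(\hat f(j_k,\zeta_k))_{k\le M}$. Its derivative with respect to $\phi$ in a real direction $h\in C^\infty(D)$ is $(i\,\widehat{hf}(j_k,\zeta_k))_k$. These vectors span $\mathbb C^M$ over $\mathbb C$, because $f$ has no zeros in $D$ and distinct exponentials are linearly independent. So their real span has dimension at least $M$.

Consequently, $C(D)\times\mathcal Z$ is covered by countably many open sets of the following kind. For each there are directions $h_1,\dots,h_M$ and a real linear map $\varpi:\mathbb C^M\to\mathbb R^M$ such that the derivative of $\varpi\Phi$ in these directions is invertible throughout the set.

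Write $\phi=\phi'+\sum t_kh_k$, where $t$ is a nondegenerate normal vector independent of $\phi'$. Given $\phi'$, the solutions $(t,\zeta)$ of $\varpi\Phi=0$ in the open set form a manifold of dimension $\dim\mathcal Z<M$. Its projection to $t\in\mathbb R^M$ has Lebesgue measure zero. Hence, almost surely, $\Phi(\phi,\zeta)\ne0$ for all $\zeta\in\mathcal Z$. ∎
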